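# APPROXIMATING MATRIX GAMES TO FIXED ACCURACY TAKES Θ(√log n) TIME WITH POLYNOMIALLY MANY CRCW PROCESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the parallel time needed to approximate the value of an $n\times n$ zero-sum game, with entries in $[0,1]$, to a fixed additive error $\varepsilon<1/2$. The model is the concurrent-read concurrent-write (CRCW) PRAM. For every fixed $\delta>0$, time $O(\sqrt{\log n})$ suffices with $n^{2+\delta}$ processors, or with $n^{1+\delta}$ processors and randomization. Conversely, every machine with polynomially many processors needs time $\Omega(\sqrt{\log n})$, even if it is randomized and has unlimited word length and local computation. The lower bound is unconditional. We also determine the size of unbounded fan-in circuits for the problem, up to a constant factor in the exponent, at every depth above a constant.

## 1. Introduction.

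Grigoriadis and Khachiyan [10] end their study of block-angular convex programs with its simplest instance, the matrix game. Their potential method solves an $N\times M$ game to accuracy $\varepsilon$ in parallel depth $O(\varepsilon^{-2}\ln N\ln M)$. It alternates between setting prices and responding to them, and this alternation is sequential. How much of it is forced by the problem itself? We answer this question, for fixed accuracy, on machines that allow concurrent writes.

**1.1. The problem.** Let $A\in[0,1]^{n\times n}$. A rectangular game can be made square by repeating rows or columns. For mixed strategies $x,y$ put

$$\operatorname{val}(A)=\max_x\min_y x^TAy,\qquad \operatorname{gap}(x,y)=\max_i(Ay)_i-\min_j(A^Tx)_j .$$

A pair with gap at most $\varepsilon$ is an *$\varepsilon$-solution*. We write $\log$ for the binary logarithm.

An *ideal PRAM* has $P$ processors and unboundedly many shared cells, which hold arbitrary values. Each entry of $A$ starts in its own cell, and nothing else depends on $A$ initially. In one step, every processor reads a cell, changes its state arbitrarily, and may write to a cell. The lowest-numbered writer wins a conflict. A *word PRAM* is the special case in which all processors run one program, with the usual arithmetic and Boolean instructions on $O(\log P)$-bit words. Our algorithms run on word PRAMs and read only the leading bits of each entry. Our lower bound holds for ideal PRAMs.

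**1.2. Iteration and enumeration.** The method of [10] and randomized fictitious play [11] use $O(\varepsilon^{-2}\log n)$ iterations. Nemirovski [19] and Nesterov [20] reduced this to $O(\varepsilon^{-1}\log n)$. Recent work [8], [14] concerns the dependence on $\varepsilon$ and retains logarithmic factors in $n$. At the other extreme, every game has an $\varepsilon$-solution supported on $O(\varepsilon^{-2}\log n)$ rows and columns [3], [17]. For fixed $\varepsilon$, enumeration therefore takes constant time on an ideal PRAM with $n^{O(\log n)}$ processors.

The lower bounds of [7], [8], [12], [16], [18] apply to algorithms that see the data through an oracle. They do not constrain a machine that can read the matrix. We know of no earlier superconstant lower bound for fixed-accuracy games on a CRCW PRAM with polynomially many processors.

**1.3. Results.** We prove the following two theorems.

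**Theorem 1.** Fix $\delta>0$. Let $n$ be sufficiently large, $(\log\log n)^2/\sqrt{\log n}\le\varepsilon\le1$, and $P\ge n^{2+\delta}$. After a set-up of $(\log\log n)^{O(1)}$ steps that does not read $A$, a deterministic word PRAM with $P$ processors finds an $\varepsilon$-solution, and $\operatorname{val}(A)$ to within $\varepsilon$, in

$$O\Big(1+\frac{\log n}{\varepsilon\sqrt{\log P}}\Big)$$

steps. A randomized word PRAM does the same, with probability at least $1-1/n$, whenever $P\ge n^{1+\delta}$.

**Theorem 2.** Let $\kappa\ge3$ be an integer and let $P\ge n\ge3$. Suppose that a randomized ideal PRAM with $P$ processors runs for $d$ steps and distinguishes $n\times n$ zero-one matrices of value at most $1/\kappa$ from those of value at least $1-1/\kappa$. If it succeeds with probability at least $2/3$ on each such matrix, then

$$d>\frac{\log n}{2\lceil\sqrt{\log P}\,\rceil\log(44\kappa)}-2. \tag{1.1}$$

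The two bounds match when the accuracy is fixed.

**Corollary 1.** Fix $\varepsilon\in(0,1/2)$ and $\delta>0$. For $n^{2+\delta}\le P\le n^{\log n}$, the CRCW time needed to approximate $\operatorname{val}(A)$ to within $\varepsilon$ is $\Theta(\log n/\sqrt{\log P})$, not counting the set-up. For polynomial $P$ in this range it is $\Theta(\sqrt{\log n})$, including the set-up.

**Corollary 2.** Fix $\kappa\ge3$. For every $d$ above a constant, the fewest wires in a depth-$d$ circuit of unbounded fan-in AND, OR and NOT gates for the problem in Theorem 2 is

$$2^{\Theta(\log n+(\log n/d)^2)}.$$

In particular, the problem is not in $AC^0$.

For comparison, computing the exact sum of one row takes $\Omega(\log n/\log\log n)$ steps with polynomially many processors [5]. Solving the whole game approximately is thus faster than one exact matrix-vector product.

The algorithm uses the free energy and Gibbs prices of [10] for both players. It searches over many moves at once while the prices are frozen. Sampling from frozen weights is also the basis of parallel boosting [7], [18]. We show that a good long move exists by an implicit proximal step, as in [19], and we find one among expander walks, using an estimate of the kind in [1].

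The lower bound uses random restrictions that preserve a large or small game value through any number of levels. Its switching lemma [13] counts rows and columns rather than entries, as Beame [4] counted vertices. The proof adapts the encoding argument of Razborov [21] and Kelley [15], and its application to machines follows [5].

Section 2 introduces the potential and Section 3 the candidate moves. Sections 4 and 5 prove Theorem 1. Sections 6–8 prove Theorem 2 and the corollaries. Section 9 gives consequences and limitations.

## 2. Potential function and price vectors.

Fix $\eta\in(0,1]$. The algorithm maintains a list of rows $i_1,\dots,i_T$ and a list of columns $j_1,\dots,j_T$. Put $U_i=\sum_tA_{ij_t}$ and $V_j=\sum_tA_{i_tj}$, and define

$$\Phi=\ln\sum_ie^{\eta U_i}+\ln\sum_je^{-\eta V_j}-\eta^2T. \tag{2.1}$$

Empty lists give $\Phi=2\ln n$.

**Lemma 1.** If $T\ge1$ and $\Phi\le0$, the empirical distributions of the two lists form an $\eta$-solution.

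**Proof.** Keeping only the largest term of each sum gives $\Phi\ge\eta T(\operatorname{gap}-\eta)$. ∎

The *price vectors* are the probability vectors $p_i\propto e^{\eta U_i}$ and $q_j\propto e^{-\eta V_j}$. Appending $s$ rows $I=(i'_1,\dots,i'_s)$ and $s$ columns $J=(j'_1,\dots,j'_s)$ changes $\Phi$ by

$$\ln G(I)+\ln H(J)-\eta^2s, \tag{2.2}$$

where

$$G(I)=\sum_jq_j\prod_{t=1}^se^{-\eta A_{i'_tj}},\qquad H(J)=\sum_ip_i\prod_{t=1}^se^{\eta A_{ij'_t}}.$$

Write $D(x\|p)=\sum_ix_i\ln(x_i/p_i)$. The next lemma shows that the potential can be reduced by sampling from distributions of bounded divergence from the prices.

**Lemma 2.** Let $\Lambda>0$ and $S=\lceil\Lambda/\eta^2\rceil$. There are an integer $1\le s\le S$ and mixed strategies $x,y$, with $D(x\|p)\le\Lambda$ and $D(y\|q)\le\Lambda$, such that

$$\ln E\,G(I)+\ln E\,H(J)-\eta^2s\le1-3\Lambda/4$$

when $I$ and $J$ consist of $s$ independent draws from $x$ and $y$, respectively.

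**Proof.** For $\sigma\ge0$, the function $\sigma x^TAy-D(x\|p)+D(y\|q)$ is continuous, strictly concave in $x$ and strictly convex in $y$. Its saddle point is unique and, by compactness, continuous in $\sigma$. Let $D_\sigma$ be the sum of the two divergences at this point. Since $D_0=0$, some $\sigma>0$ satisfies

$$D_\sigma+\eta\sigma=\Lambda.$$

Let $(x,y)$ be the corresponding saddle point and put $s=\lceil\sigma/\eta\rceil\le S$.

The identity $\ln\sum_ip_ie^{a_i}=\max_x\{x^Ta-D(x\|p)\}$ gives

$$\ln\sum_ip_ie^{\sigma(Ay)_i}=\sigma x^TAy-D(x\|p),\qquad \ln\sum_jq_je^{-\sigma(A^Tx)_j}=-\sigma x^TAy-D(y\|q).$$

These two quantities add up to $-D_\sigma$. Hoeffding's lemma and $\sigma\le\eta s\le\sigma+\eta$ yield

$$\ln E\,H\le\frac{\eta^2s}8+\eta+\ln\sum_ip_ie^{\sigma(Ay)_i},\qquad \ln E\,G\le\frac{\eta^2s}8+\ln\sum_jq_je^{-\sigma(A^Tx)_j}.$$

The expression in the lemma is therefore at most $\eta-D_\sigma-\frac34\eta\sigma\le1-\frac34\Lambda$. ∎

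The algorithm never computes this saddle point. It searches a family of lists that works for every possible $x$ and $y$.

## 3. Candidate lists.

Let $\Omega=\mathbb F_2^k$ with the uniform measure. We use the small-bias sets of [2]. For $0<\lambda<1$ there is a multiset $\Xi(\lambda)\subseteq\Omega$ of size $(2k/\lambda)^{O(1)}$ on which every nontrivial character has average at most $\lambda$ in absolute value. Its elements are the vectors $(\langle\alpha^i,\beta\rangle)_{0\le i<k}$, where $\alpha,\beta$ range over a field of characteristic two with at least $k/\lambda$ elements.

Let $\Lambda\ge6$ be an integer. A *type of length $s$*, where $1\le s\le S$, is a vector $b\in\mathbb Z_{\ge0}^s$ with $\sum_tb_t\le15s\Lambda$. A *walk of type $b$* is a sequence $z=(z_1,\dots,z_s)$ in $\Omega$ with

$$z_{t+1}-z_t\in\Xi(\lambda_t),\qquad \lambda_t=\frac{2^{-b_t-b_{t+1}}}{12s}.$$

In a random walk of this type, the starting point and the increments are uniform and independent. There are at most $S2^{16S\Lambda}$ types. Hence, if $\Lambda\ge\log(2kS)$, the total number of walks is

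$$|\Omega|\,2^{O(S\Lambda)}. \tag{3.1}$$

**Lemma 3.** Let $g_1,\dots,g_s$ be functions on $\Omega$ with mean one and $0\le g_t\le3\cdot2^{b_t}$. A random walk of type $b$ satisfies $2/3\le E\prod_tg_t(z_t)\le4/3$.

**Proof.** The function $v_t=\sqrt{g_t}$ is a unit vector in $L^2(\Omega)$. Let $R_t$ denote multiplication by $v_t$. The transition operator of step $t$ is $\Pi+N_t$, where $\Pi$ projects onto the constants and $\|N_t\|\le\lambda_t$. The expectation equals

$$\langle v_1,M_1\cdots M_{s-1}v_s\rangle,\qquad M_t=R_t\Pi R_{t+1}+R_tN_tR_{t+1}.$$

The first summand of $M_t$ has norm one and maps $v_{t+1}$ to $v_t$. The second has norm at most $1/(4s)$. When the product is expanded, one term equals $1$. The absolute values of the others total at most $(1+1/(4s))^s-1<1/3$. ∎

**Lemma 4.** Let $f\ge0$ be a function on $\Omega$ with $Ef=1$ and $E[f\log f]\le2\Lambda$. For $s\le S$, let

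$$K(z_1,\dots,z_s)=\sum_i\alpha_i\prod_{t=1}^sh_i(z_t),$$

where the $\alpha_i$ and $h_i$ are positive and $\max h_i\le3\min h_i$. Let $\bar K$ be the expectation of $K$ when the $z_t$ are independent with density $f$. Then, for some type of length $s$, a random walk satisfies $K(z)\le12\bar K$ with probability at least $2^{-15S\Lambda}/3$.

**Proof.** Assign to each $z\in\Omega$ the least integer $c\ge0$ with $f(z)\le2^c$. Let $\mu_c$ be the probability of class $c$ under the density $f$. If $\mu_c>0$, the density $f_c$ obtained by conditioning on this class is at most $2^{\beta(c)}$, where $\beta(c)=c+\lceil\log(1/\mu_c)\rceil$.

Since $a\log a\ge-1$ for $a\ge0$, we have $\sum_c\mu_cc\le2\Lambda+2$. Comparison with the distribution $2^{-c-1}$ gives $\sum_c\mu_c\log(1/\mu_c)\le\sum_c\mu_c(c+1)$. Thus

$$\sum_c\mu_c\beta(c)\le4\Lambda+6\le5\Lambda.$$

Draw $s$ classes independently from $\mu$ and apply Markov's inequality twice. This gives classes $c_1,\dots,c_s$ such that $\sum_t\beta(c_t)\le15s\Lambda$ and the expectation of $K$ under the product density $w(z)=\prod_tf_{c_t}(z_t)$ is at most $3\bar K$. Take $b_t=\beta(c_t)$.

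Apply Lemma 3 to the functions $f_{c_t}$ and, for each $i$, to the functions $f_{c_t}h_i/E[f_{c_t}h_i]$. For a random walk of type $b$ we obtain

$$E\,w\ge2/3,\qquad E[wK]\le4\bar K.$$

Walks with $K>12\bar K$ contribute at most $1/3$ to $Ew$, so the other walks contribute at least $1/3$. The claim follows because $w\le2^{15S\Lambda}$. ∎

## 4. The deterministic algorithm.

By leaving processors idle, we may assume that $\log P\le(\log n/\varepsilon)^2$. Let $\eta$ be the power of two in $(\varepsilon/4,\varepsilon/2]$, and put

$$\Lambda=\lfloor c_0\,\varepsilon\sqrt{\log P}\rfloor,\qquad S=\lceil\Lambda/\eta^2\rceil,$$

where $c_0=c_0(\delta)$ is a small positive constant. The set $\Omega$ will have $\Theta(n)$ elements. The hypotheses of Theorem 1 give, for large $n$,

$$S=(\log n)^{O(1)},\qquad \log(2kS)\le\Lambda\le\log n,\qquad S\Lambda\le32c_0^2\log P. \tag{4.1}$$

Below, $C$ is a sufficiently large absolute constant.

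**Algorithm $\mathcal A$:**

*Step 0. (Set-up.)* List the offsets $z_t-z_1$ of the walks of every type. Prepare the tables described in the proof below.

*Step 1. (Initialization.)* Round the entries of $A$ down to multiples of $\eta$. Start with empty lists, and perform Steps 2–4 exactly $\lceil4\ln n/\Lambda\rceil$ times.

*Step 2. (Prices.)* Compute $U$ and $V$. Construct maps $\varphi,\psi:\Omega\to\{1,\dots,n\}$ such that $\varphi$ sends at least a fraction $p_i/C$ of $\Omega$ to each $i$, and $\psi$ sends at least a fraction $q_j/C$ to each $j$.

*Step 3. (Evaluation.)* For every walk $z$, compute integers within $C$ of $\ln G(\varphi(z))$ and $\ln H(\psi(z))$. The maps are applied to each element of the walk.

*Step 4. (Coordination.)* For each length $s$, select the row list with the least estimate of $\ln G$ and, separately, the column list with the least estimate of $\ln H$. Append the pair whose estimate of (2.2) is least. ∎

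**Proof of Theorem 1, deterministic case.** Consider one iteration and take $s,x,y$ from Lemma 2. Spread the mass $y_j$ uniformly over $\psi^{-1}(j)$. The resulting density $f$ is at most $Cy_j/q_j$ on that set. Hence, for large $n$,

$$E[f\log f]\le\Lambda/\ln2+\log C\le2\Lambda.$$

Lemma 4, with $h_i(z)=\exp(\eta A_{i\psi(z)})$, provides a walk of length $s$ for which $H(\psi(z))\le12\,E\,H(J)$. The same argument applies to $G$. Step 4 therefore changes $\Phi$ by at most

$$1-3\Lambda/4+2\ln12+4C\le-\Lambda/2.$$

At the end $\Phi\le0$. By Lemma 1, the lists give an $\eta$-solution of the rounded game, and hence an $\varepsilon$-solution of the original game. The number $\max_iU_i/T$ is within $\varepsilon$ of its value. The number of iterations is as claimed, and $T=O(\varepsilon^{-2}\log n)$ throughout.

It remains to perform one iteration in constant time. We use three operations.

(a) *A sum of $(\log n)^{O(1)}$ integers of $O(\log\log n)$ bits takes $O(1)$ steps with $n^{o(1)}$ processors.* A group of $\lceil\sqrt{\log n}\rceil$ such integers has $n^{o(1)}$ possible values. One team tests each possibility, and the successful team writes a sum tabulated in Step 0. A constant number of levels of grouping suffices.

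(b) *The minimum or maximum of integers in a range of size $(\log n)^{O(1)}$ takes $O(1)$ steps.* Each integer marks the cell indexed by its value, and a priority write selects the extreme marked cell.

(c) *Approximate prefix sums* (Goldberg and Zwick [9]). Given nonnegative $O(\log n)$-bit integers $a_1,\dots,a_n$, one can compute integers $0=r_0\le\dots\le r_n$ with $r_j-r_{j-1}\ge a_j$ and $r_n\le2\sum_ja_j$. For any fixed $\delta'>0$, this takes $O(1)$ deterministic steps with $n^{1+\delta'}$ processors.

Operation (a) computes $U$ and $V$ for the current lists and for every candidate extension. All exponents in (2.1) are multiples of $\eta^2$ and have only polylogarithmically many possible values.

To estimate a sum of exponentials, subtract the largest exponent, found by (b). Use a table to replace each resulting term $a\le1$ by an integer between $na$ and $2na+1$, and apply (c). This determines the sum within a constant factor. The bit length of the result gives its logarithm within $O(1)$. Since $G$ and $H$ are ratios of such sums, this implements Step 3.

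For Step 2, the same estimates give integers $a_j$ with $nq_j\le a_j\le C'(nq_j+1)$, for an absolute constant $C'$. Operation (c) then gives $r_n\le4C'n$. Let $|\Omega|$ be the least power of two that is at least $4C'n$, and identify $\Omega$ with $\{0,\dots,|\Omega|-1\}$. Set $\psi(z)=j$ for $r_{j-1}\le z<r_j$, and $\psi(z)=1$ for $z\ge r_n$. Each $z$ finds its interval in $O(1)$ steps by an $n^{\delta'}$-ary search. The map $\varphi$ is constructed in the same way.

Each offset or table entry in Step 0 requires arithmetic on polylogarithmically many bits, which takes $(\log\log n)^{O(1)}$ parallel steps. For the finite fields one can use the explicit irreducible polynomials $X^{2\cdot3^a}+X^{3^a}+1$.

Finally, take $\delta'=\delta/4$. By (3.1) and (4.1), the number of processors is at most $n^{2+\delta/2}P^{O(c_0^2)}$. This is at most $P$ when $c_0$ is small enough. ∎

## 5. A randomized variant of Algorithm $\mathcal A$.

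*Algorithm $\mathcal R$* differs from $\mathcal A$ only in Step 3. For each type it evaluates $\lceil6\ln n\rceil2^{15S\Lambda}$ independent random walks, instead of all walks.

**Proof of Theorem 1, randomized case.** By Lemma 4, the probability that an iteration misses the required walk for $H$ is at most $n^{-2}$. The same holds for $G$. There are $O(\log n)$ iterations, so all of them succeed with probability at least $1-1/n$. The factor $|\Omega|$ disappears from the number of walks. Thus $n^{1+\delta/2}P^{O(c_0^2)}\le P$ processors suffice. ∎

## 6. Random restrictions of a game.

We turn to the lower bound. Fix integers $\kappa\ge3$ and $t\ge2$, and put $u=2\kappa t$. A *line* is a row or a column. Give each line $v$ a color $\chi(v)\in\{1,\dots,u\}$, using every color on at least $\lfloor n/u\rfloor$ rows and as many columns.

A *mask* is a set of colors. It is *small* if it has at most $2t$ elements and *full* if it has all $u$. Let $W\le(e\kappa)^{2t}$ be the number of small masks, and put

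$$\theta=\frac1{W2^{8t}}\ge(44\kappa)^{-2t}.$$

A *configuration* on a set $L$ of lines consists of a mask $m(v)$ for every $v\in L$ and a bit $w_{ij}$ for every row $i$ and column $j$ in $L$. It defines a matrix with entries

$$\begin{cases}1&\text{if }\chi(i)\notin m(j),\\ 0&\text{if }\chi(i)\in m(j)\text{ and }\chi(j)\notin m(i),\\ w_{ij}&\text{otherwise.}\end{cases} \tag{6.1}$$

Against opponents with full masks, a line with a small mask loses to most colors. Yet a small mask can agree with the full mask on any $2t$ given colors.

A *random restriction of $L$* is formed as follows. Put each line into a set $L'$ independently with probability $\theta$. Independently of $L'$, draw a configuration $\omega$ with uniform small masks and uniform bits, all independent. Replace the masks of the lines in $L'$ by full masks. Then use (6.1) to fix every entry whose row or column lies outside $L'$. The entries with both lines in $L'$ remain free.

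Starting with the set $L_0$ of all lines, repeat this construction to obtain $L_0\supseteq L_1\supseteq\dots\supseteq L_{d+1}$. For a zero-one matrix $B$ on $L_r$, let $A_r[B]$ be the $n\times n$ matrix consisting of $B$ and the entries fixed by the first $r$ restrictions. Define

$$A^0=A_d[B^0],\qquad A^1=A_d[B^1],$$

where $B^0=0$, and $B^1$ has ones exactly in the rows belonging to $L_{d+1}$.

**Lemma 5.** If $n\ge(44\kappa)^{2t(d+2)}$, then with probability at least $15/16$ both $\operatorname{val}(A^0)\le1/\kappa$ and $\operatorname{val}(A^1)\ge1-1/\kappa$.

**Proof.** The hypothesis gives $n\ge2u^2\theta^{-d-1}$. Since $1/\theta$ is an integer, $\lfloor n/u\rfloor\theta^{d+1}\ge2u$. Except with probability $2ue^{-2u}\le1/16$, the set $L_{d+1}$ therefore contains a row and a column of every color. Choose one of each color, obtaining sets $X$ of rows and $Y$ of columns.

Suppose that column $j$ is removed by one of the first $d$ restrictions. By (6.1), its entry in row $i\in X$ is fixed to $1$ unless $\chi(i)$ belongs to its small mask. It thus has at most $2t$ zeros on $X$. A column in $L_d$ has no zeros on $X$ in $A^1$. The uniform strategy on $X$ consequently guarantees $1-2t/u=1-1/\kappa$ in $A^1$.

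Similarly, when a row is removed by one of the first $d$ restrictions, the columns of $Y$ have full masks. That row receives at most $2t$ ones on $Y$. A row in $L_d$ has no ones on $Y$ in $A^0$. The uniform strategy on $Y$ thus concedes at most $1/\kappa$ in $A^0$. ∎

## 7. A switching lemma for lines.

A *$t$-tree* is a decision tree on matrix entries such that the entries queried along any branch involve at most $t$ lines in total. We assume that no branch repeats a query. A $t$-tree then has at most $2^{t^2/4}$ leaves. A *term* prescribes the values of some entries.

**Lemma 6.** Fix an ordered list of terms on $L$, each involving at most $2t$ lines. With probability at least $1-2^{-4t^2}$ over a random restriction of $L$, some $t$-tree on the free entries finds the first satisfied term, or reports that there is none.

**Proof.** We first express the terms in the variables of a configuration. By (6.1), entry $(i,j)$ is determined by $w_{ij}$, one bit of $m(i)$, and one bit of $m(j)$. Replace each term by a consecutive list of all assignments to the relevant bits that satisfy it. Each new term involves the same lines as the old one and prescribes at most $2t$ bits of each mask. It suffices to find the first satisfied new term.

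A variable is *inside* a set $Q$ of lines if it is a mask bit of a line in $Q$, or a bit $w_{ij}$ with $i,j\in Q$. Let $\rho$ consist of $L'$ and the values in $\omega$ of all variables not inside $L'$. Given a matrix $B$ of free entries, the *true configuration* extends $\rho$ by full masks on $L'$ and by $w_{ij}=B_{ij}$. Its matrix (6.1) is the restricted input.

*The tree.* Begin with $Q=\emptyset$. Call a variable *known* if it is fixed by $\rho$ or is inside $Q$. Find the first term not contradicted by the true values of the known variables, and stop if there is none. Let $N$ be the set of its lines in $L'\setminus Q$. If $N$ is empty, this is the first satisfied term, and we stop. Otherwise add $N$ to $Q$, query all new entries of $B$ with both lines in $Q$, and repeat.

This is a $t$-tree unless $|Q|$ exceeds $t$ for some $B$. In that case fix the lexicographically first such $B$, and halt its run as soon as $|Q|>t$. Let $\tau_1,\dots,\tau_h$ be the terms used, and let $\emptyset=Q_0\subset\dots\subset Q_h$ be the successive sets. Then $t<|Q_h|\le3t$. Denote by $F_k$ the event that the construction fails with $|Q_h|=k$. All these objects depend only on $\rho$.

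*A favorable completion.* Given $\rho$, the variables of $\omega$ inside $L'$ still have their original distribution. Let $\mathcal E$ be the event that, for every $g\le h$, the configuration $\omega$ agrees with $\tau_g$ on those variables of $\tau_g$ that were unknown at the start of stage $g$.

These requirements concern disjoint sets of variables inside $Q_h$. A mask is constrained only at the stage in which its line enters $Q$. At most $2t$ of its bits are then prescribed, so some small mask meets the requirement. At most $k^2/4$ bits $w_{ij}$ are constrained. Therefore

$$\Pr(F_k\cap\mathcal E)\ge\Pr(F_k)\,W^{-k}2^{-k^2/4}. \tag{7.1}$$

*Decoding.* On $F_k\cap\mathcal E$, the set $Q_h$ can be recovered from $\omega$ and a short message, without knowledge of $L'$. For each of its $k$ lines, the message gives the position of that line in the term which introduced it, and says whether it is the last line of its stage. The message also gives the entries of $B$ on $Q_h$, in the order queried. There are at most $(4t)^k2^{k^2/4}$ messages.

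Suppose that $Q_{g-1}$ has been recovered. Modify $\omega$ by giving the variables inside $Q_{g-1}$ their true values, namely full masks and the entries in the message. The modified configuration agrees with everything known at the start of stage $g$, so it falsifies all terms before $\tau_g$. By $\mathcal E$, it satisfies $\tau_g$. This identifies $\tau_g$, and the message then identifies $Q_g$.

For a fixed message, the decoded set depends only on $\omega$, which is independent of $L'$. The probability that it consists of $k$ lines of $L'$ is at most $\theta^k$. Hence

$$\Pr(F_k\cap\mathcal E)\le(4t)^k2^{k^2/4}\theta^k. \tag{7.2}$$

Combining (7.1) and (7.2), and using $k\le3t$ and $4t\le2^{2t}$, we obtain

$$\Pr(F_k)\le\big(4t\,W\theta\,2^{k/2}\big)^k\le2^{-4tk}.$$

Summation over $k>t$ proves the lemma. ∎

## 8. The lower bound.

**Proof of Theorem 2.** Put $t=\lceil\sqrt{\log P}\rceil\ge2$ and suppose that (1.1) fails. Then Lemma 5 applies, and $d\le\log n\le P\le2^{t^2}$.

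First consider a deterministic machine. Call the first $r$ restrictions *good* if every processor state and every cell content, after $r$ steps on input $A_r[B]$, is computed by a $t$-tree in $B$. This holds for $r=0$.

Suppose that it holds for some $r<d$. The next state of a processor is computed by following its tree and then the tree of the cell that it reads. This gives a $2t$-tree with at most $2^{t^2/2}$ leaves. Each leaf also determines what the processor writes, and where. Thus at most $P2^{t^2/2}$ cells can be written in this step, over all $B$.

For each processor, list the branches of this tree as terms. For each cell that can be written, list the branches on which a processor writes to it, in order of processor priority. Follow these by the branches of the cell's old tree. In every list, the first satisfied term determines the new state or content.

There are at most $P2^{t^2}$ lists, and they depend only on the first $r$ restrictions. Apply Lemma 6 to each of them. Cells that cannot be written keep their trees, suitably restricted. Summing over all steps, the first $d$ restrictions fail to be good with probability at most

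$$dP2^{t^2}2^{-4t^2}\le2^{-t^2}\le1/16.$$

If they are good, the output is computed by a $t$-tree. Its branch on $B^0$ involves at most $t$ lines. With probability at least $1-t\theta\ge15/16$, none of these lines belongs to $L_{d+1}$, and $B^1$ follows the same branch. Consequently, the outputs on $A^0$ and $A^1$ differ with probability at most $1/8$.

The distribution of $(A^0,A^1)$ does not depend on the machine. The same bound therefore holds for a randomized machine run with the same coins on both inputs. But whenever the conclusion of Lemma 5 holds, such a machine answers correctly on both inputs with probability at least $1/3$. Its outputs must then differ with overall probability at least $5/16$, a contradiction. ∎

**Proof of Corollary 1.** Choose a fixed $\kappa$ with $1-2/\kappa>2\varepsilon$. An estimate of the value to within $\varepsilon$ distinguishes the two cases of Theorem 2. Theorem 1 gives the matching upper bound. ∎

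**Proof of Corollary 2.** A correct circuit distinguishes the zero matrix from each matrix with a single row of ones, so it has $Z\ge n$ wires. An ideal PRAM with one processor per wire evaluates it in $O(d)$ steps. Theorem 2 and $Z\ge n$ give $\log Z=\Omega(\log n+(\log n/d)^2)$.

Conversely, a deterministic word PRAM with $P$ processors and $d'$ steps can be simulated by a circuit of depth $O(d')$ and size $(Pd')^{O(1)}$ [22], with word operations implemented by truth tables. Apply this to Theorem 1 with $\varepsilon=1/8$ and the set-up wired in. Taking $\log P$ to be a sufficiently large multiple of $\log n+(\log n/d)^2$ makes the depth at most $d$. ∎

## 9. Remarks.

**9.1. Resource sharing and positive linear programs.** Add $1/\kappa$ to every entry of a matrix in Theorem 2. Its value becomes either at most $2/\kappa$ or at least $1$. This value is the optimum $\lambda^*$ of the resource-sharing problem of [10] with one simplex block and linear coupling constraints. Its reciprocal is the optimum of a packing linear program and of the dual covering program.

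Given $\alpha\ge2$, take $\kappa=\lfloor2\alpha\rfloor+1$. With polynomially many processors, approximating any of these optima within a factor $\alpha$ then requires $\Omega(\sqrt{\log n}/\log\alpha)$ steps. Constant time is impossible even for $\alpha=2^{o(\sqrt{\log n})}$. We do not claim a matching upper bound for relative error on arbitrary nonnegative matrices.

**9.2. Concurrent writes.** If every row of $A$ is constant and equal to $0$ or $1$, then $\operatorname{val}(A)$ is the OR of $n$ bits. A deterministic PRAM without concurrent writes needs $\Omega(\log n)$ steps for this function [6]. Concurrent writes are therefore necessary for deterministic sublogarithmic time.

**9.3. Dependence on the accuracy.** Theorem 1 is linear in $1/\varepsilon$ over its stated range, whereas Theorem 2 does not grow as $\varepsilon$ decreases. Our bounds are shown to be tight only for fixed $\varepsilon$. We leave open whether the factor $1/\varepsilon$ is necessary.
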